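# Limits of Inference on Membership Profiles Near the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIMPLE method of Fan, Fan, Han and Lv tests whether two nodes of a network have the same membership profile, provided that the signal eigenvalues dominate the noise. We determine how far this requirement can be weakened. We consider degree-corrected mixed membership models with a fixed number of communities, a positive definite connectivity matrix, eigenvectors delocalized over the other $n$ nodes, and edge probabilities $O(\alpha^2/n)$. Here $\alpha^2\ge\log n$ bounds the degree variances, and the smallest signal eigenvalue is at least $\beta\alpha$. We measure separation in units in which an oracle that knows the eigenvectors needs a constant. Every test needs separation of order $\min\{\alpha,\psi_n\}$, where $\psi_n$ is of order $\beta/(\beta-1)$ above the threshold $\beta=1$, $n^{1/3}$ in a window of width $n^{-1/3}$ around it, and $\sqrt{n(1-\beta)}$ below it. A polynomial-time test that knows the parameters of the class attains this bound up to a constant. The only exception is the crossover strip $\psi_n<\alpha<C\psi_n\sqrt{\log n}$, where it may lose a factor $\sqrt{\log n}$. The main tool is an isotropic bound for the Bethe Hessian with a general variance profile, valid down to the scale $n^{-1/3}$ without logarithmic loss.

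*Running title*: Membership profiles near the threshold

## 1 Introduction

In many social, financial and biological networks, a node belongs to several communities in different proportions. The mixed membership model (Airoldi et al., 2008) records these proportions in a probability vector $\pi_a$ for each node $a$. Its degree-corrected version (Jin et al., 2017) also lets nodes differ in activity. A basic local question is whether two given nodes $i$ and $j$ satisfy $\pi_i=\pi_j$.

Fan et al. (2022a) introduced the SIMPLE tests for this hypothesis. Their conditions make the smallest signal eigenvalue exceed the noise level by a power of $n$. Later work relaxed the assumptions. Du and Tang (2023) allowed repeated eigenvalues and degrees $\omega(\log n)$, Xie (2021) improved local power by a one-step refinement, and Tang and Cape (2025) treated kernels of infinite rank. SIMPLE-RC (Fan et al., 2022b) accommodates weak eigenvalues by discarding them. Its power analysis assumes that the retained eigenvectors carry a fixed fraction of the difference between the nodes.

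In all these results, the eigenvalues that supply the power exceed the noise by a diverging factor. Lower bounds are known for membership estimation (Ke and Wang, 2022) and global testing (Cammarata and Ke, 2022), but they do not describe what happens to the pairwise test when this factor is bounded.

To state our answer, let $\alpha$ be the noise level and $\beta\alpha$ a lower bound on the smallest signal eigenvalue. Let $\Delta$ be a normalized squared distance between the expected rows of $i$ and $j$. An oracle that knows the population eigenvectors succeeds once $\Delta$ exceeds a constant. For a fixed number of communities, $\alpha^2\ge\log n$, and the model class given by Conditions 1–3 below, we show that every test needs $\Delta\gtrsim\min\{\alpha,\psi_n\}$, with $\psi_n$ as follows.

| Signal strength | Order of $\psi_n$ |
|---|---|
| $\beta\ge1+n^{-1/3}$ | $\beta/(\beta-1)$ |
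| $1-n^{-1/3}\le\beta\le 1+n^{-1/3}$ | $n^{1/3}$ |
| $\beta\le1-n^{-1/3}$ | $\sqrt{n(1-\beta)}$ |

We also construct a test, tuned to the parameters of the class, that matches this bound up to a constant outside the strip $\psi_n<\alpha<C\psi_n\sqrt{\log n}$. In particular, suppose $\alpha^2\gg\log n$. Then the oracle rate is attainable if and only if $\beta$ stays bounded below by a constant larger than one. So the diverging ratio in the existing theory can be replaced by $1.01$, but not by $1$.

The upper bound is the harder half. It is uniform over unknown degree parameters and variance profiles, and over signal eigenvalues that may coincide or be of very different orders. The test evaluates a quadratic form on the two rows. Its kernel combines estimated Bethe Hessians at geometrically spaced parameters.

The threshold $\beta=1$ is the one familiar from spiked matrices (Baik et al., 2005) and block models (Massoulié, 2014; Mossel et al., 2018). For the spiked GUE, Bao and Wang (2022) showed that the squared eigenvector overlap is of order $n^{-1/3}$ at criticality, which explains the middle row of the table. The Bethe Hessian was proposed for clustering by Saade et al. (2014) and analyzed by Stephan and Zhu (2024) and Dong and McKenzie (2026). Related methods for inhomogeneous noise appear in Stephan and Massoulié (2022) and Pak et al. (2023).

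Our lower bound uses information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020), with the tested pair acting as the ghost vertex of percolation theory. Our walk counting adapts the encoding of Füredi and Komlós (1981) and the diagram reduction of Feldheim and Sodin (2010).

Section 2 sets up the problem, Section 3 presents the results, and Section 4 discusses their limitations. The proofs are in the Supplementary Material.

## 2 Testing a pair of nodes under weak signals

### 2.1 Model setting

The network consists of the tested nodes $i,j$ and $n$ background nodes indexed by $[n]$. There are no self loops. Edges are independent, with probabilities given by the off-diagonal entries of
$$\bar H=\Theta\Pi P\Pi^T\Theta .$$
Here $\Theta=\operatorname{diag}(\theta_a)$ has positive diagonal entries, the rows $\pi_a^T$ of $\Pi$ are probability vectors in $\mathbb R^K$, and $P\in[0,1]^{K\times K}$ is symmetric.

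Let $X$ be the adjacency matrix of the background, and let $H=(h_{ab})$ be the corresponding block of $\bar H$. Write $H=VDV^T$, where $V=(v_1,\dots,v_K)$ has orthonormal columns and $D=\operatorname{diag}(d_1,\dots,d_K)$ with $d_1\ge\dots\ge d_K$. For any node $a$, let $x_a\in\{0,1\}^n$ list its edges to the background, and let $h_a\in\mathbb R^n$ list the corresponding entries of $\bar H$.

We fix $K\ge2$, $\kappa\ge10K$ and an error tolerance $\delta\in(0,1)$. The parameters $\alpha$ and $\beta$ may depend on $n$ and satisfy
$$\log n\le\alpha^2\le n/\kappa,\qquad 0<\beta\le\alpha/(4K).\tag{1}$$
Put $\theta=\kappa\alpha^2/n$.

**Condition 1.** The matrix $P$ is positive definite, and every entry of $\bar H$ is at most $\theta$.

**Condition 2.** We have $\max_{a\in[n]}\sum_{b\in[n]\setminus\{a\}}h_{ab}(1-h_{ab})\le\alpha^2$ and $d_K\ge\beta\alpha$.

**Condition 3.** Every row of $V$ has squared norm at most $\kappa/n$.

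The parameter $\alpha$ plays the role of $\alpha_n$ in Fan et al. (2022a). They also assume that $P$ is positive definite, and their Lemma 6 derives delocalization from their other assumptions. We assume no eigengap and no pure nodes.

We test $H_0:\pi_i=\pi_j$ and measure departures from it by
$$\Delta=\theta^{-1}\lambda_{\min}\{(h_i,h_j)^T(h_i,h_j)\}.$$
Since $H$ has rank $K$, the vectors $h_i$ and $h_j$ are proportional exactly when $\pi_i=\pi_j$. Hence $H_0$ is equivalent to $\Delta=0$. Moreover,
$$\Delta\ge\theta^{-1}d_K\,\lambda_K(P)\min(\theta_i,\theta_j)^2\,\lambda_2(\pi_i\pi_i^T+\pi_j\pi_j^T).$$
When $\theta\asymp\max_a\theta_a^2$, the power condition in Theorem 3 of Fan et al. (2022a) therefore implies $\Delta\to\infty$.

The minimax risk at separation $\rho$ is
$$R_n(\rho)=\inf_\varphi\Big\{\sup_{\Delta=0}\mathbb E\varphi+\sup_{\Delta\ge\rho}\mathbb E(1-\varphi)\Big\}.$$
The infimum is over all tests based on the whole network, and the suprema are over models satisfying Conditions 1–3. Our rate is defined through
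$$\epsilon_n=\min\{1,\max(|\beta-1|,n^{-1/3})\},\qquad
\psi_n=\begin{cases}1/\epsilon_n,&\beta\ge1,\\ \sqrt{n\epsilon_n},&\beta<1.\end{cases}$$

### 2.2 Technical preparation

Positive constants $c,C$ depend only on $(K,\kappa,\delta)$ unless stated otherwise. All statements are for sufficiently large $n$, uniformly over (1). We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

For a symmetric matrix $B$, let $\mathcal P(B)$ project onto the eigenvectors of its $K$ eigenvalues of largest magnitude. Let $\mathcal P_-(B)$ project onto those of its $K$ smallest eigenvalues. Ties are broken by a fixed rule. Weyl's inequality gives $\|(I-\mathcal P(B))B\|\le\|B-H\|$, so
$$\|(I-\mathcal P(B))H\|\le2\|B-H\|,\qquad\|\mathcal P(B)B-H\|\le2\|B-H\|.\tag{2}$$

By Theorem 5.2 of Lei and Rinaldo (2015), if the edges are independent with probabilities at most $d/n$ and $d\ge\log n$, then $\|X-\mathbb EX\|\le C\sqrt d$ with probability at least $1-1/n$. Thus, with this probability,
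$$\|X-H\|\le C_0\alpha,\tag{3}$$
where $C_0$ depends only on $\kappa$.

Let $W=(w_{ab})=(X-\mathbb EX)/\alpha$ and $S=(\mathbb Ew_{ab}^2)$. The matrix $W$ is symmetric, with zero diagonal and independent centered entries above the diagonal. It satisfies
$$|w_{ab}|\le1/\alpha,\qquad S_{ab}\le\kappa/n,\qquad\textstyle\sum_bS_{ab}\le1.\tag{4}$$

Write $W^{\circ r}$ for the entrywise $r$th power. Set $M_0=I$, $M_r=-W^{\circ r}$ for odd $r$, and $M_r=\operatorname{diag}(W^{\circ r}\mathbf 1)$ for even $r\ge2$. For real $z\ge1$, define
$$M(z)=\sum_{r\ge0}z^{-r}M_r,\qquad B(z)=zM(z)-H/\alpha .$$
The matrix $M(z)$ is the weighted Bethe Hessian of the noise. Although $W$ and $H$ are unknown, $B(z)$ admits an accurate estimator $\widehat B(z)$, given in Section 3.3.

## 3 The minimax separation

### 3.1 A lower bound for mixed membership models

**Theorem 1.** *Under (1), there is $c>0$ such that*
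$$R_n\big(c\min\{\alpha,\psi_n\}\big)\ge1-\delta .$$
*The bound remains true when the models are restricted to have $P=I_K$ and $\Theta$ equal to a suitable known multiple of the identity.*

The difficulty thus comes neither from degree heterogeneity nor from an ill-conditioned $P$. In the least favorable networks, most background nodes are split almost evenly between two communities, while $i$ and $j$ can be much purer. Their expected rows then differ along a direction that the background reveals only partly.

### 3.2 A test for degree-corrected mixed membership models

A *kernel* is a nonzero positive semidefinite $n\times n$ matrix $Y$ that depends on the data only through $X$. Let $Y_d$ be its diagonal part, and define
$$T(Y)=\frac{\lambda_{\min}\{(x_i,x_j)^T(Y-Y_d)(x_i,x_j)\}}{\theta\|Y\|_F}.$$
We reject $H_0$ when
$$T(Y)>\sqrt{12/\delta}.\tag{5}$$
Taking the smaller eigenvalue removes the unknown ratio $\theta_i/\theta_j$. The oracle would use $Y=VV^T$, and Lemma 2 in Section B.2 shows that it needs only $\Delta\ge C$.

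Our kernel involves two large constants $A$ and $\bar\eta$, chosen in Section B.3. We distinguish two regimes.

- **Regime I.** If $\beta\ge1+2^{K+2}An^{-1/3}$, put $\epsilon=2^{-K-2}\epsilon_n$.
- **Regime II.** Otherwise, put $\epsilon=\max\{\epsilon_n,An^{-1/3}\}$.

For $m\ge0$, let
$$\eta_m=2^m\epsilon,\qquad z_m=1+\eta_m,\qquad\widehat B_m=\widehat B(z_m)+2A^{-1}\epsilon^2I.$$
With $f(t)=\min\{1,\epsilon^2/|t|\}$ and $f(0)=1$, define
$$\widehat Y=\mathcal P(X)+\sum_{m:\,\eta_m\le\bar\eta}2^{-m}\mathcal P_-(\widehat B_m)+\mathbb 1\{\text{Regime II}\}\sum_{m<2K}f(\widehat B_m).\tag{6}$$
The first term captures strong eigenvalues. The second captures eigenvalues slightly above the threshold. The third pools the information spread over the eigenvectors near the spectral edge.

**Theorem 2.** *Assume (1) and Conditions 1–3. For every kernel, the test (5) has size at most $\delta/2$. There is $C>0$ such that its power is at least $1-\delta/2$ in each of the following cases.*

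*i) $Y=\mathcal P(X)$ and $\Delta\ge C\alpha$.*

*ii) $Y=\widehat Y$ and $\Delta\ge C\psi_n$, provided that $\alpha\epsilon_n\ge C\sqrt{\log n}$ and $\psi_n\le\sqrt n/C$.*

Part i) is elementary, and part ii) is the main upper bound. Together with Theorem 1 they give the rate.

**Corollary 1.** *Assume (1), and put $\rho_n=\min\{\alpha,\psi_n\}$. There are $c,C>0$ such that, unless $\psi_n<\alpha<C\psi_n\sqrt{\log n}$,*
$$R_n(c\rho_n)\ge1-\delta\qquad\text{and}\qquad R_n(C\rho_n)\le\delta .$$
*In the excluded strip the first inequality still holds, and the second holds with $C^2\rho_n\sqrt{\log n}$ in place of $C\rho_n$.*

**Example 1.** Consider dense networks, with $\alpha^2\asymp n$. For $\beta$ equal to
$$1.01,\qquad1+n^{-1/6},\qquad1,\qquad1-n^{-1/6},\qquad0.99,$$
Theorems 1 and 2 show that the minimax separation has exact order
$$1,\qquad n^{1/6},\qquad n^{1/3},\qquad n^{5/12},\qquad n^{1/2},$$
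respectively.

The following random matrix estimate drives Theorem 2 ii). The row sums of $S$ need not be equal, and its entries need no lower bound.

**Theorem 3.** *Let $W$ be symmetric, with zero diagonal and independent centered entries above the diagonal satisfying (4). Let $V$ be a deterministic $n\times K$ matrix with orthonormal columns satisfying Condition 3, and fix $\bar\eta\ge1$. There are $C$ and $A_0$, depending only on $(K,\kappa,\delta,\bar\eta)$, with the following property. Suppose that $A\ge A_0$ and*
$$A\max\{n^{-1/3},\alpha^{-1}\sqrt{\log n}\}\le\epsilon\le1,\qquad\epsilon\le\eta\le\bar\eta .$$
*Then, with probability at least $1-\delta$, the matrix $M=M(1+\eta)$ is positive definite and*
$$\|M^{-1}\|_F^2\le\frac{Cn}{\epsilon},\qquad\|M^{-1}V\|^2\le\frac C\eta,\qquad\|V^TM^{-1}V-I\|\le\frac{C\eta}A .$$

### 3.3 Estimation of the Bethe Hessian

Since $W+H/\alpha=(X+\operatorname{diag}(h_{aa}))/\alpha$, the largest part of $B(z)$ is observed. It remains to estimate $h_{aa}$, $M_2$ and $M_3$. The use of squared residuals below is related to the one-step refinement of Fan et al. (2022a).

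1. For each $a\in[n]$, let $X^{(a)}$ be $X$ with row and column $a$ set to zero, and put $\widehat h_a=\mathcal P(X^{(a)})x_a$.
2. Put $\widehat s_a=\widehat h_a^T\{X+(C_0+1)\alpha I\}^{-1}\widehat h_a$, or zero if the inverse does not exist.
3. Obtain $\widehat H$ from $\mathcal P(X)X$ by clipping its entries to $[0,1]$ and setting its diagonal to zero.

Then define
$$\widehat B(z)=zI-\frac{X+\operatorname{diag}(\widehat s_a)}\alpha+\frac{\operatorname{diag}(\|x_a-\widehat h_a\|^2)}{\alpha^2z}-\frac{(X-\widehat H)^{\circ3}}{\alpha^3z^2}.$$

**Lemma 1.** *Assume (1), Conditions 1–3 and $\alpha^2\ge4\log n$. With probability $1-o(1)$,*
$$\sup_{z\ge1}\|\widehat B(z)-B(z)\|\le C\alpha^{-2}\log n .$$

The whole test requires $O(n)$ eigendecompositions and so runs in polynomial time.

## 4 Discussions

Comparing two membership profiles does not require consistent estimation of the eigenvectors. Within our class, and for $\alpha^2\gg\log n$, any fixed margin above $\beta=1$ gives the oracle rate. At $\beta=1$, every test pays a factor of order at least $\min\{\alpha,n^{1/3}\}$.

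Some questions remain open. We have not closed the $\sqrt{\log n}$ gap in the crossover strip. The test uses $K,\kappa,\alpha$ and $\beta$, and we have not determined the cost of adapting to them. Its calibration is conservative, so it does not replace the chi-square $p$-values of SIMPLE when signals are strong. Finally, the threshold is a worst-case statement, and a particular variance profile may allow testing at smaller $\beta$.

---

# Supplementary Material

## A Proofs of main results

### A.1 Proof of Theorem 1

We use the following special case of Theorem 2 of Polyanskiy and Wu (2020). Put independent uniform signs $\sigma_a$ on the vertices of a finite multigraph. Each edge $e$ carries an observation, generated independently from the signs at its ends by a channel with Kullback–Leibler contraction coefficient at most $q_e$. Then
$$I(\sigma_a;\sigma_b\mid\text{observations})\le(\log2)\,\mathbb P(a\leftrightarrow b),\tag{A.1}$$
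where $a\leftrightarrow b$ means that $a$ and $b$ are connected when each edge $e$ is kept independently with probability $q_e$.

The contraction coefficient is the supremum, over input laws, of the squared maximal correlation (Ahlswede and Gács, 1976). For a Bernoulli output whose mean is either $p'$ or $p''$, it is therefore at most
$$\frac{(p'-p'')^2}{4\min\{p'(1-p'),\,p''(1-p'')\}}.\tag{A.2}$$

We may assume $\beta\ge1/2$. Indeed, a smaller $\beta$ enlarges the model class and increases $\psi_n$ by a factor of at most $\sqrt2$.

**Construction.** Give each of the communities $3,\dots,K$ exactly $m'=\lfloor n/(4K)\rfloor$ pure nodes. Call the remaining $m\ge3n/4$ background nodes mixed. Put $\tau=2\beta/\alpha\le1/4$, and define $p<1/2$ and $\gamma$ by
$$mp(1-p)(1+\tau)=\alpha^2,\qquad mp\gamma=\beta\alpha(1+\tau)(1+n^{-1/2}).$$
By (1), we have $p\le1/10$, $\ 1.6\,\alpha^2/n\le2p\le3\alpha^2/n$, and $\gamma\le\tau$.

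Take $P=I_K$ and $\Theta=\sqrt{2p}\,I$. Draw independent uniform signs $\sigma_a$ for the mixed nodes, and one more sign $\sigma_0$. For $s\in[0,1]$, give the mixed and tested nodes the profiles
$$\pi_a=\Big(\frac{1+s_a}2,\frac{1-s_a}2,0,\dots,0\Big)^T,$$
where $s_a=\sqrt\gamma\,\sigma_a$ for mixed nodes and $s_i=-s_j=s\sigma_0$. Two such nodes are joined with probability $p(1+s_as_b)$. Let $\mathbb P_s$ be the law of the network, averaged over the signs, and put $\rho=s^2\beta\alpha$. The null hypothesis corresponds to $s=0$.

Let $\bar\sigma$ be the mean of the $m$ background signs. With probability $1-o(1)$ we have $\bar\sigma^2\le n^{-1/2}/2$. We check the conditions on this event.

- Condition 1 holds because $2p\le\theta$.
- The degree variances are at most $mp(1-p)(1+\gamma)\le\alpha^2$ for mixed nodes, and at most $2pm'\le\alpha^2$ for pure nodes.
- Each pure block has eigenvalue $2pm'\ge\alpha^2/(4K)\ge\beta\alpha$.
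- The two nonzero eigenvalues of the mixed block have sum $mp(1+\gamma)$ and product $(mp)^2\gamma(1-\bar\sigma^2)$. The smaller is at least $mp\gamma(1-\bar\sigma^2)/(1+\gamma)\ge\beta\alpha$.
- The range of $V$ is spanned by the indicators of $K$ disjoint sets, each of size at least $n/(5K)$. This gives Condition 3.

Applying the same trace and determinant calculation to $(h_i\pm h_j)/\sqrt2$ gives
$$\Delta\ge2ps^2\beta\alpha/\theta\ge\rho/\kappa .$$
By Pinsker's inequality,
$$R_n(\rho/\kappa)\ge1-\sqrt{\mathrm{KL}(\mathbb P_s\|\mathbb P_0)/2}-o(1).\tag{A.3}$$

**Reduction to percolation.** The background has the same law under $\mathbb P_s$ and $\mathbb P_0$. Reveal it first. Then reveal the $2m$ possible edges between $\{i,j\}$ and the mixed nodes, one at a time.

Under $\mathbb P_s$, an edge to node $a$ has conditional mean $p(1\pm s\sqrt\gamma\,\mu)$, where $\mu=\mathbb E(\sigma_0\sigma_a\mid\text{past})$. Under $\mathbb P_0$ its conditional mean is $p$. The conditional divergence is at most the $\chi^2$-divergence, which equals $ps^2\gamma\mu^2/(1-p)$.

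Flipping all signs preserves the model. Given the past, $(\sigma_0,\sigma_a)$ thus has probabilities $(1+\mu\sigma_0\sigma_a)/4$, and its mutual information is at least $\mu^2/2$.

Form the complete graph on the mixed nodes, and join each of them to a vertex $0$ by two edges. By (A.2), we may use retention probabilities
$$q_0=\frac{8\rho}n\ \text{ for edges at }0,\qquad q_1=\frac{p\gamma^2}{(1-p)(1-\gamma)}\ \text{ for the other edges}.$$
Let $\chi=\mathbb P(a\leftrightarrow0)$. The past corresponds to a subgraph, so (A.1) gives $\mathbb E\mu^2\le2\chi$.

The edge $ij$ is independent of everything else and contributes at most $s^4$ to the divergence. The chain rule now yields
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\le C\rho\chi+s^4.\tag{A.4}$$

**The connection probability.** Suppose $\beta\le2$. The definitions give
$$mq_1=\beta^2\frac{(1+\tau)^3(1+n^{-1/2})^2}{1-\gamma}.$$
Hence $-m\log(1-q_1)\le b$, where $b=\beta^2+C_1/\alpha\in[1/4,5]$ for a constant $C_1$.

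Delete $a$, and let $Z$ be the number of mixed nodes still connected to $0$. Then $\mathbb EZ\le m\chi$, and Jensen's inequality gives
$$\chi\le2q_0+1-\mathbb E(1-q_1)^Z\le2q_0+1-e^{-b\chi}\le2q_0+b\chi-c\chi^2 .$$
It follows that
$$\chi\le C\big\{(b-1)_++\sqrt{\rho/n}\big\},\qquad\text{and}\qquad\chi\le\frac{C\rho}{n(1-b)}\ \text{ if }b<1.\tag{A.5}$$

**Conclusion.** Take $\rho=c_0\min\{\alpha,\psi_n\}$ with $c_0\le1/2$, so that $s^2\le2c_0\le 1$. There are three cases.

- If $\beta\ge2$, then $\psi_n=1$ and $\rho\chi\le c_0$.
- If $1-\beta\ge\max\{n^{-1/3},2C_1/\alpha\}$, then $1-b\ge\epsilon_n/2$. The second bound in (A.5) gives $\rho\chi\le Cc_0^2$.
- In the remaining case, $\min\{\alpha,\psi_n\}\le Cn^{1/3}$. For $\beta<1$ this uses $\min\{\alpha,\sqrt{n/\alpha}\}\le n^{1/3}$. The first bound in (A.5) gives
$$\rho\chi\le C\{\rho(\beta-1)_++\rho/\alpha+\rho^{3/2}n^{-1/2}\}\le Cc_0 .$$

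Choosing $c_0$ small and using (A.3) and (A.4) proves the theorem. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

The size bound is the first part of Lemma 2. For the power, let $h=t_1h_i+t_2h_j$ with $t_1^2+t_2^2=1$. Then $h$ lies in the range of $V$, and $\|h\|^2\ge\theta\Delta$.

For part i), factor $\bar H=\bar Z\bar Z^T$, and let $Z$ consist of the background rows of $\bar Z$. Then $h=Z\zeta$ for some $\zeta$ with $\|\zeta\|^2\le2\theta$. With $Y=\mathcal P(X)$, (2) and (3) give
$$\|(I-Y)h\|^2\le2\theta\|(I-Y)H(I-Y)\|\le4C_0\theta\alpha .$$
Also $h^TY_dh\le2K\theta^2$ and $\|Y\|_F=\sqrt K$. Lemma 2 gives $T(Y)\ge c(\Delta-C\alpha)-J$, and Markov's inequality for $J$ proves part i).

For part ii), Condition 3 and the Cauchy–Schwarz inequality give
$$h^T\widehat Y_dh\le\|\widehat Y\|_F\|h\|^2\sqrt{\kappa/n}.$$
On the event of Lemma 3, $h^T\widehat Yh\ge c\|\widehat Y\|_F\|h\|^2/\psi_n$. If $\psi_n\le\sqrt n/C$ with $C$ large, Lemma 2 therefore yields $T(\widehat Y)\ge c\Delta/\psi_n-J$. Markov's inequality proves part ii).

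For Corollary 1, let $C$ be the constant of Theorem 2. If $\alpha\le\psi_n$ or $\psi_n>\sqrt n/C$, then $\alpha\le C\rho_n$, and part i) suffices. If neither holds and $\alpha\ge C\psi_n\sqrt{\log n}$, then part ii) applies because $\psi_n\ge1/\epsilon_n$. In the remaining strip we use part i). Enlarging $C$ completes the proof. ∎

### A.3 Proof of Theorem 3

A walk $(a_0,\dots,a_l)$ on the complete graph on $[n]$ is *nonbacktracking* if $a_{t+1}\ne a_{t-1}$ for all $t$. Its weight is the product of the entries $w_{a_ta_{t+1}}$. Let $W^{(l)}_{ab}$ be the total weight of such walks of length $l$ from $a$ to $b$. Set $W^{(0)}=I$, and $W^{(l)}=0$ for $l<0$. These matrices are symmetric.

Formally, $M(z)^{-1}=\sum_lz^{-l}W^{(l)}$. We truncate this series smoothly. To account for unequal row variances, we measure the truncation error with the weights
$$\lambda=(1+\epsilon)\mathbf 1-S\mathbf 1\in[\epsilon,2]^n,\qquad\Lambda=\operatorname{diag}(\lambda).\tag{A.6}$$

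By Bernstein's inequality, with probability at least $1-2n\exp(-\alpha^2\epsilon^2/3)=1-o(1)$, every $(M_2)_{aa}$ is within $\epsilon$ of its mean. We work on this event. It implies
$$|1-(M_2)_{aa}|\le\lambda_a,\qquad\|M_r\|\le2\alpha^{2-r}\quad(r\ge2),\tag{A.7}$$
where the second bound follows from the absolute row sums.

**An approximate inverse.** Put
$$y=n\epsilon^3\ge A^3,\qquad\ell=\lceil1/\epsilon\rceil,\qquad L=\ell(\lceil\log_2y\rceil+2),\qquad\phi(k)=(1-|k-L|/\ell)_+ .$$
For any $z=1+\eta$ with $\eta\ge\epsilon$, define
$$Z=\sum_k\phi(k)z^k,\qquad Q=\frac1Z\sum_k\phi(k)z^k\sum_{l<k}z^{-l}W^{(l)} .$$
We have $z^\ell\ge1+\eta/\epsilon\ge\max\{2,\eta/\epsilon\}$. By convexity,
$$Z\ge\ell z^L\ge y\eta^2/\epsilon^3.\tag{A.8}$$

Let $\Phi_s=\sum_{l\ge0}\phi(l+s)W^{(l)}$, which does not depend on $z$. Lemma 4 gives $M(z)Q=I-\mathcal E$, where
$$Z\mathcal E=(\Phi_0-\Phi_1)+(I-M_2/z)\Phi_1-(R_1-M_2/z)\Phi_1-\sum_{s\ge2}R_s\Phi_s .$$
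By (A.7) and $\alpha\epsilon\ge16$,
$$|1-(M_2)_{aa}/z|\le\lambda_a+2\eta\le3(\eta/\epsilon)\lambda_a,$$
$$\|R_1-M_2/z\|\le4/\alpha\le\epsilon/2,\qquad\|R_s\|\le4\alpha^{1-s}\le2^{-s}\epsilon\quad(s\ge2).$$
Together with (A.8), this shows that for any matrix or vector $U$,
$$\|\Lambda^{-1/2}\mathcal EU\|_F\le\frac{3\epsilon^2}{y\eta}\,\mathcal J(U),\tag{A.9}$$
where
$$\mathcal J(U)=\epsilon^{-1/2}\|(\Phi_0-\Phi_1)U\|_F+\|\Lambda^{1/2}\Phi_1U\|_F+\epsilon^{1/2}\sum_{s\ge1}2^{-s}\|\Phi_sU\|_F .$$

**Moment bounds.** Take $N=2L\le C\epsilon^{-1}\log y$. For $A$ large we have $32N\le\alpha^2$, and
$$(1+N/\alpha)^{10}N^3/n\le C(\log y)^{13}/y\le c_* .$$
So Lemma 5 applies, with $\nu=1+\epsilon N\le C\log y$.

The coefficients of $\Phi_0-\Phi_1$ are at most $\epsilon$ in magnitude. Those of $\Phi_1$ vanish for $l<N/4$. For every column $v$ of $V$, Lemma 5 therefore gives
$$\mathbb E\mathcal J(\Lambda^{1/2})\le C\nu\sqrt{n\epsilon},\qquad\mathbb E\mathcal J(v)\le C\nu .$$
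Put $\widetilde{\mathcal E}=\Lambda^{-1/2}\mathcal E\Lambda^{1/2}$. By Markov's inequality and (A.9), with probability at least $1-\delta/3$ and simultaneously for all $\eta\ge\epsilon$,
$$\|\widetilde{\mathcal E}\|\le\frac{C\nu}{\sqrt y}\le\frac12,\qquad\|\Lambda^{-1/2}\mathcal EV\|\le\frac{C\nu\epsilon^2}{y\eta}.\tag{A.10}$$
Thus $M(z)$ is invertible for all $z\ge1+\epsilon$. It is symmetric, continuous in $z$, and tends to $I$ as $z\to\infty$. Hence it is positive definite on this range.

Now fix $\eta\in[\epsilon,\bar\eta]$. The coefficient of $W^{(l)}$ in $Q$ equals $1$ for $l=0$, lies in $[0,z^{-l}]$, and vanishes for $l>N$. Split the sum at the points $2^t\lceil1/\eta\rceil$, $t\ge0$. On the block ending at the $t$th point, with $t\ge1$, the coefficients are at most $2^{-2^{t-1}}$.

Apply Lemma 5 to each block, and then the inequalities of Minkowski and Markov. With probability at least $1-\delta/3$,
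$$\|V^TQV-I\|\le\frac C{\sqrt{n\eta}},\quad\|QV\|^2\le\frac C\eta,\quad\|\Lambda^{1/2}QV\|\le C,\quad\|Q\Lambda^{1/2}\|_F^2\le Cn.\tag{A.11}$$

**Conclusion.** We have the identities
$$M^{-1}=Q\Lambda^{1/2}(I-\widetilde{\mathcal E})^{-1}\Lambda^{-1/2}=Q+Q\Lambda^{1/2}(I-\widetilde{\mathcal E})^{-1}\Lambda^{-1/2}\mathcal E .$$
The first gives $\|M^{-1}\|_F^2\le Cn/\epsilon$. The second, with (A.10) and (A.11), gives
$$\|M^{-1}V\|\le\frac C{\sqrt\eta}+\frac{C\nu\sqrt n\,\epsilon^2}{y\eta}\le\frac C{\sqrt\eta},\qquad
\|V^TM^{-1}V-I\|\le\frac C{\sqrt{n\eta}}+\frac{C\nu\epsilon^2}{y\eta}\le\frac{C\eta}A .$$
None of the constants depends on $A$. ∎

## B Some key lemmas and their proofs

### B.1 Proof of Lemma 1

We work on the event (3). Let $y_a=VV^Te_a$, where $e_a$ is the $a$th coordinate vector. Then
$$Hy_a=h_a,\qquad y_a^THy_a=h_{aa},\qquad\|y_a\|^2\le\kappa/n .$$
Write $\mathcal P_a=\mathcal P(X^{(a)})$. Since $\|X^{(a)}-H\|\le C_0\alpha+2\|h_a\|\le C\alpha$, inequality (2) gives
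$$\|(I-\mathcal P_a)h_a\|\le C\alpha\|y_a\|\le C .$$

The vector $\xi_a=x_a-h_a$ is independent of $X^{(a)}$. Its coordinates are independent and bounded by one, and all but the $a$th are centered. Apply Hoeffding's inequality conditionally on $X^{(a)}$, and take a union bound. With probability $1-o(1)$, for all $a$,
$$\|\mathcal P_a\xi_a\|+|\xi_a^T(I-\mathcal P_a)h_a|\le C\sqrt{\log n}.$$
Hence $\|\widehat h_a-h_a\|\le C\sqrt{\log n}$, and
$$\|x_a-\widehat h_a\|^2=\|(I-\mathcal P_a)(\xi_a+h_a)\|^2=\alpha^2(M_2)_{aa}+O(\log n).\tag{B.1}$$

Next let $F=X+(C_0+1)\alpha I$. Then $F\succeq\alpha I$ and $\|F-H\|\le C\alpha$. So $\widehat h_a=Fy_a+r_a$ with $\|r_a\|\le C\sqrt{\log n}$. Since $\alpha^2\le n$,
$$\widehat s_a-h_{aa}=y_a^T(F-H)y_a+2y_a^Tr_a+r_a^TF^{-1}r_a=O(\alpha^{-1}\log n).\tag{B.2}$$

The matrix $\mathcal P(X)X-H$ has rank at most $2K$, so (2) gives $\|\widehat H-\mathbb EX\|_F\le C\alpha$. The cube is $3$-Lipschitz on $[-1,1]$. Therefore
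$$\|\alpha^{-3}(X-\widehat H)^{\circ3}-W^{\circ3}\|_F\le C\alpha^{-2}.\tag{B.3}$$

Finally, Bernstein's inequality and $\alpha^2\ge4\log n$ give $\|M_2\|\le2$ with probability $1-o(1)$. On that event, $\sum_{r\ge4}\|M_r\|\le4\alpha^{-2}$. Combining this with (B.1)–(B.3) proves the lemma. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume Condition 1, and let $Y$ be a kernel. Under $H_0$, we have $\mathbb P\{T(Y)>t\}\le6/t^2$ for all $t>0$. In general, there is a random variable $J\ge0$ with $\mathbb EJ\le19$ such that*
$$T(Y)\ge\min_h\frac{h^TYh-3h^TY_dh}{2\theta\|Y\|_F}-J,$$
*where the minimum is over $h=t_1h_i+t_2h_j$ with $t_1^2+t_2^2=1$.*

*Proof.* Condition on $X$, and put $\Xi=(x_i-h_i,\,x_j-h_j)$. Its entries are independent and centered, with variances at most $\theta$. Since $Y-Y_d$ has zero diagonal,
$$\mathbb E\|\Xi^T(Y-Y_d)\Xi\|_F^2\le6\theta^2\|Y\|_F^2.\tag{B.4}$$
Under $H_0$, some unit vector $(t_1,t_2)$ gives $h=0$. Then the numerator of $T(Y)$ is at most $\|\Xi^T(Y-Y_d)\Xi\|$, and the first claim follows from (B.4).

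For $G\in\{Y,Y_d\}$, let $\mathcal Q_G$ project onto the span of $G^{1/2}h_i$ and $G^{1/2}h_j$. With $\xi=\Xi(t_1,t_2)^T$, we have
$$2|h^TG\xi|\le\tfrac12h^TGh+2\|\mathcal Q_GG^{1/2}\Xi\|_F^2,\qquad\mathbb E\|\mathcal Q_GG^{1/2}\Xi\|_F^2\le4\theta\|Y\|_F .$$
Expand $(h+\xi)^T(Y-Y_d)(h+\xi)$, and use these bounds for the two cross terms and (B.4) for the quadratic term. This gives the second claim with $\mathbb EJ\le16+\sqrt6$. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *Assume (1) and Conditions 1–3. The constants $\bar\eta$ and $A$ can be chosen so that the following holds whenever $\alpha\epsilon_n\ge2^{K+2}A\sqrt{\log n}$. With probability at least $1-\delta/4$, every unit vector $u$ in the range of $V$ satisfies*
$$u^T\widehat Yu\ge c\|\widehat Y\|_F/\psi_n .$$

*Proof.* Put
$$b=2^{K+6},\qquad c_1=b^{-K}/K,\qquad\bar\eta=\max\{4^K,\,4C_0/\sqrt{c_1}\}.$$
We choose $A$ last. Until then, constants without the subscript $A$ do not depend on it. In both regimes, $\epsilon$ satisfies the hypothesis of Theorem 3. Write $\mu_k=d_k/\alpha$ and $\widetilde D=D/\alpha$.

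Call an index $m$ with $\eta_m\le\bar\eta$ *relevant* if $m<2K$, or if
$$2^{-K-2}(\mu_k-1)<\eta_m\le(\mu_k-1)/2\quad\text{for some }k .$$
The relevant indices are deterministic, and there are at most $K(K+3)$ of them. By a union bound, with probability at least $1-\delta/4$, Theorem 3 holds at all relevant $z_m$, together with (3) and Lemma 1. We work on this event.

**Perturbation.** Fix a relevant $m$, and write $z=z_m$ and $\eta=\eta_m$. The error in Lemma 1 is at most $C\epsilon^2/A^2\le\epsilon^2/A$. Hence
$$\widehat B_m=zM(z)+E-V\widetilde DV^T,\qquad A^{-1}\epsilon^2I\preceq E\preceq3A^{-1}\epsilon^2I .$$
Let $G=(zM(z))^{-1}$ and $\widehat G=(zM(z)+E)^{-1}$. Then
$$0\prec\widehat G\preceq G,\qquad\|\widehat G\|\le A\epsilon^{-2},\qquad\|\widehat GE\|\le3 .$$
The identity $\widehat G=G-\widehat GEG$ and Theorem 3 give
$$\|\widehat GV\|^2\le C/\eta,\qquad\Gamma:=V^T\widehat GV=z^{-1}I+O(\eta/A).\tag{B.5}$$

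By interlacing, the $(k+K)$th smallest eigenvalue of $\widehat B_m$ is at least the $k$th smallest eigenvalue of $zM(z)$. So $\widehat B_m$ has at most $K$ negative eigenvalues, and
$$\|f(\widehat B_m)\|_F^2\le K+\epsilon^4\|G\|_F^2\le Cn\epsilon^3 .$$
Consequently,
$$\|\widehat Y\|_F\le3\sqrt K\ \text{ in Regime I},\qquad\|\widehat Y\|_F\le C\sqrt{n\epsilon^3}\ \text{ in Regime II}.\tag{B.6}$$

**Grid points away from the eigenvalues.** Call $m$ *free* if $|\mu_k-z_m|\ge\eta_m/4$ for every $k$. Each $\mu_k$ prevents at most one index from being free.

Let $m$ be free and relevant. For $A$ large, (B.5) gives $\|(\widetilde D^{-1}-\Gamma)^{-1}\|\le C/\eta$. The Woodbury formula reads
$$\widehat B_m^{-1}=\widehat G+\widehat GV(\widetilde D^{-1}-\Gamma)^{-1}V^T\widehat G,\qquad V^T\widehat B_m^{-1}V=(\Gamma^{-1}-\widetilde D)^{-1}.$$
The first identity gives $\widehat B_m^{-1}\succeq-C\eta^{-2}I$ and $\|\widehat B_m^{-1}\|\le C_A\epsilon^{-2}$. Therefore
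$$-\widehat B_m^{-1}\preceq C\eta_m^{-2}\mathcal P_-(\widehat B_m),\qquad\pm\widehat B_m^{-1}\preceq C_A\epsilon^{-2}f(\widehat B_m).\tag{B.7}$$
For a unit vector $u=\sum_lu_lv_l$, define $F(\zeta)=\sum_lu_l^2/(\mu_l-\zeta)$. The second identity and (B.5) give
$$-u^T\widehat B_m^{-1}u=F(z_m)+O\{1/(A\eta_m)\}.\tag{B.8}$$

**Choosing a scale for $u$.** Let $k$ maximize $b^ku_k^2$. Then
$$u_k^2\ge c_1,\qquad\sum_{l>k}u_l^2\le2u_k^2/b .$$
Put $t=\mu_k-1$. We show that $u^T\widehat Yu\ge c_A\epsilon$ in each of three cases.

*Case 1: $t>\bar\eta$.* By (2) and (3),
$$\|(I-\mathcal P(X))v_k\|\le2C_0/\mu_k\le\sqrt{c_1}/2 .$$
Hence $\|\mathcal P(X)u\|\ge\sqrt{c_1}/2$, and the first term of (6) suffices.

*Case 2: $2^{K+2}\epsilon\le t\le\bar\eta$.* The interval $(2^{-K-2}t,\,t/2]$ contains $K+1$ grid values $\eta_m$, so one of these indices is free. In $F(z_m)$, the terms with $l<k$ are nonnegative. Thus
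$$F(z_m)\ge\frac{u_k^2}t-\frac4{\eta_m}\cdot\frac{2u_k^2}b\ge\frac{u_k^2}{2t}\ge\frac c{\eta_m}.$$
For $A$ large, (B.7) and (B.8) give $u^T\mathcal P_-(\widehat B_m)u\ge c\eta_m$. Since $2^{-m}\eta_m=\epsilon$, the second term of (6) suffices.

*Case 3: $t<2^{K+2}\epsilon$.* This occurs only in Regime II, where also $t\ge-\epsilon$. At $\zeta=1+\epsilon\sqrt{-1}$ we then have $\operatorname{Im}F(\zeta)\ge c/\epsilon$.

Choose a set $\mathcal I$ of $K$ free indices among $0,\dots,2K-1$. The function $F(\cdot)\prod_l(\mu_l-\cdot)$ is a polynomial of degree less than $K$. Lagrange interpolation gives
$$F(\zeta)=\sum_{m\in\mathcal I}F(z_m)\prod_{l=1}^K\frac{\mu_l-z_m}{\mu_l-\zeta}\prod_{m'\in\mathcal I\setminus\{m\}}\frac{\zeta-z_{m'}}{z_m-z_{m'}} .$$
Every ratio is bounded by a constant, because $|\mu_l-\zeta|\ge\epsilon$, $|z_m-z_{m'}|\ge\epsilon$ and $|\zeta-z_m|\le C\epsilon$. Hence $|F(z_m)|\ge c/\epsilon$ for some $m\in\mathcal I$. For $A$ large, (B.7) and (B.8) give $u^Tf(\widehat B_m)u\ge c_A\epsilon$, so the third term of (6) suffices.

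Now fix $A$. By (B.6), the ratio $u^T\widehat Yu/\|\widehat Y\|_F$ is at least $c\epsilon$ in Regime I and at least $c(n\epsilon)^{-1/2}$ in Regime II. By the definition of $\epsilon$, both are at least a constant multiple of $1/\psi_n$. ∎

## C Additional technical details

### C.1 Lemma 4 and its proof

The next lemma is a truncated form of the weighted Ihara–Bass identity; compare Watanabe and Fukumizu (2009).

**Lemma 4.** *For $z\ge1$, put $R_s=\sum_{r>s}z^{s-r}M_r$. For every $k\ge1$,*
$$M(z)\sum_{l<k}z^{-l}W^{(l)}=I-z^{-k}\Big\{W^{(k)}-\sum_{s\ge1}R_sW^{(k-s)}\Big\}.$$

*Proof.* Let $F^k_{ac}(b)$ be the total weight of nonbacktracking walks of length $k$ from $a$ to $b$ whose first step is to $c$, with $F^0=0$. Removing the first step gives
$$F^k_{ac}(b)=w_{ac}\{W^{(k-1)}_{cb}-F^{k-1}_{ca}(b)\}.$$
Iterating,
$$F^k_{ac}(b)=w_{ac}W^{(k-1)}_{cb}-w_{ac}^2W^{(k-2)}_{ab}+w_{ac}^3W^{(k-3)}_{cb}-\cdots .$$
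Summing over $c$ shows that $\sum_{r=0}^kM_rW^{(k-r)}=0$ for $k\ge1$.

Now expand the left side of the lemma as $\sum_r\sum_{l<k}z^{-r-l}M_rW^{(l)}$. The terms with $r+l<k$ sum to $I$. Those with $r+l=k$ sum to $-z^{-k}W^{(k)}$. The remaining terms, indexed by $s=k-l$, give the last sum. ∎

### C.2 Lemma 5 and its proof

**Lemma 5.** *Let $W$ be as in Theorem 3, let $0<\epsilon\le1$, and define $\Lambda$ by (A.6). There is $c_*>0$, depending only on $\kappa$, such that the following holds. Suppose that the integer $N\ge1$ satisfies*
$$32N\le\alpha^2,\qquad(1+N/\alpha)^{10}N^3\le c_*n .$$
*Let $F=\sum_{l=0}^Nf_lW^{(l)}$ with deterministic $|f_l|\le1$, and put $\nu=1+\epsilon N$. For deterministic unit vectors $u,v$ with entries at most $\sqrt{\kappa/n}$ in magnitude,*
$$\mathbb E(u^TFv-f_0u^Tv)^2\le CN/n,\qquad\mathbb E\|Fv\|^2\le CN,$$
$$\mathbb E\|\Lambda^{1/2}Fv\|^2\le C\nu,\qquad\mathbb E\|\Lambda^{1/2}F\|_F^2\le Cn\nu .$$
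*If $f_l=0$ for $l<N/4$, then also $\mathbb E\|\Lambda^{1/2}F\Lambda^{1/2}\|_F^2\le Cn\nu^2/N$.*

*Proof.* Consider ordered pairs $(\gamma,\gamma')$ of nonbacktracking walks with lengths in $[1,N]$, and write $w_\gamma$ for the weight of $\gamma$. We define three sums of $|\mathbb Ew_\gamma w_{\gamma'}|$.

- $\Sigma_0$ runs over all pairs.
- $\Sigma_1$ runs over pairs with a common start $a$, with the extra factor $\lambda_a$.
- $\Sigma_2$ runs over pairs with a common start $a$, a common end $b$ and lengths at least $N/4$, with the extra factor $\lambda_a\lambda_b$.

The term $f_0I$ satisfies the required bounds directly. For the rest of $F$, expanding the squares bounds the five expectations by
$$(\kappa/n)^2\Sigma_0,\qquad(\kappa/n)\Sigma_0,\qquad(\kappa/n)\Sigma_1,\qquad\Sigma_1,\qquad\Sigma_2,$$
respectively. It therefore suffices to prove
$$\Sigma_\omega\le CnN^{1-\omega}\nu^\omega,\qquad\omega=0,1,2.\tag{C.1}$$
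We use two consequences of (4):
$$(S^k)_{ab}\le\kappa/n\quad(k\ge1),\qquad\sum_{k=1}^N(S^k\lambda)_b\le\nu.\tag{C.2}$$
The second follows by telescoping, since $\lambda=\epsilon\mathbf 1+(I-S)\mathbf 1$.

**Step 1: reduction to patterns.** A pair contributes only if each edge of its union is traversed at least twice. The union then has at most $N$ edges.

Call a vertex of the union *essential* if it has degree at least three or is an endpoint of a walk. The union splits into *chains*, which are paths or loops between essential vertices whose interior vertices are not essential. A walk that enters a chain traverses all of it. A chain is *short* if it has one edge, and *long* otherwise.

The *pattern* of the pair consists of the unlabeled multigraph of essential vertices and chains, the designation of each chain as short or long, and the two induced walks, recorded by the half-edges they use. The pattern, the chain lengths and the vertex labels determine the pair.

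Suppose there are $\mathsf v$ essential vertices and $\mathsf e$ chains, and put $g=\mathsf e-\mathsf v+1$. For an essential vertex $x$, let $j_x$ count how many of the four endpoints lie at $x$, and put
$$t_x=\deg(x)+j_x-3 .$$
Then $t_x\ge0$. The only case to check is $\deg(x)=1$. A nonbacktracking walk cannot pass through such a vertex, so its edge is traversed exactly $j_x$ times, which forces $j_x\ge2$. Summing over $x$ gives
$$\sum_xt_x=2\mathsf e+4-3\mathsf v=3g+1-\mathsf e.\tag{C.3}$$
Hence
$$0\le g\le\mathsf e\le\min\{N,3g+1\},\qquad\mathsf v\le2g+2,\qquad\sum_xt_x\le2g+1 .$$

**Step 2: the case $g=0$.** Here $\mathsf e=1$ and $\mathsf v=2$, so both walks traverse a single path. The contribution to $\Sigma_0$ is at most $2\sum_{k\le N}\mathbf 1^TS^k\mathbf 1\le2nN$. By (C.2), the contribution to $\Sigma_1$ is at most $n\nu$.

For $\Sigma_2$, note that $S$ and $\lambda$ are entrywise nonnegative and that the spectrum of $S$ lies in $[-1,1]$. For $k\ge N/4$,
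$$\lambda^TS^k\lambda\le\lambda^TS^k(I+S)^2\lambda\le n\sup_{|s|\le1}|s|^k(2\epsilon+1-s^2)^2\le Cn\nu^2/N^2 .$$
Summing over $k\le N$ gives a contribution of at most $Cn\nu^2/N$.

**Step 3: summing over labels and lengths.** Fix a pattern with $g\ge1$. Call a traversal of a chain *late* if that chain has already been traversed twice. Give each late traversal the weight $\alpha^{-1}$ if the chain is short, and $\alpha^{-2}$ if it is long. The weight $\varpi$ of the pattern is the product of these factors. Since $|\mathbb Ew_{ab}^r|\le\alpha^{2-r}S_{ab}$ for $r\ge2$,
$$|\mathbb Ew_\gamma w_{\gamma'}|\le\varpi\prod_{ab}S_{ab},$$
where the product is over the edges of the union.

Among the $\omega$ factors $\lambda$, let $\omega'$ be the number located at vertices with $t_x=0$. Such a vertex has $j_x=2$ and is a leaf. Two such leaves cannot belong to one chain, because the union is connected when $\omega\ge1$, and $g\ge1$. By (C.2), summing over the length of such a leaf's chain, its interior labels and the leaf label costs at most $\nu$.

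Bound the other factors $\lambda$ by $2$. Each lies at a vertex with $t_x\ge1$. If both lie at the same vertex, then $j_x=4$ and $t_x\ge2$. By (C.3), the number $r=\mathsf e-\omega'$ of remaining chains therefore satisfies
$$r\le3g+1-\omega .$$

By (C.2), summing over the interior labels of each remaining chain costs at most $\kappa/n$. Each of the $\mathsf v-\omega'$ remaining essential vertices has $n$ possible labels. Since $g\le N$, the number of choices for the remaining lengths is at most
$$\binom Nr\le e^g(N/g)^r\le e^g(N/g)^{3g+1-\omega}.$$
Thus the pattern contributes at most
$$\varpi\,C^g\,n^{1-g}\,\nu^\omega\,(N/g)^{3g+1-\omega}.\tag{C.4}$$

**Step 4: counting patterns.** We claim that the total weight of the patterns with a given $g\ge1$ is at most
$$C^gg^{3g}(1+N/\alpha)^{10g}.\tag{C.5}$$

Follow the two walks in order. Number the essential vertices by first appearance, and number the half-edges at each vertex by first use. There are $2\mathsf e$ traversals that are not late. We record the following data.

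1. We record $\mathsf e$, the degree sequence and which chains are short. For each traversal that is not late, we record whether it is a first traversal to a new vertex, a first traversal to an old vertex, or a second traversal. We also record how many of these belong to the first walk, and where the second walk starts. There are at most $C^g$ choices in all.

2. We record the destination of each first traversal to an old vertex. At least $\mathsf v-2$ first traversals reach new vertices, so there are at most $\mathsf v^{g+1}\le C^gg^g$ choices.

3. At each vertex $x$, we record the ordered list of half-edges by which second traversals depart. These half-edges are distinct, so the list has length $s_x\le\min\{\deg(x),\mathsf e\}$. There are at most $4^{\mathsf e}$ choices for the underlying sets. The number of orderings is
$$\prod_xs_x!\le6^{\mathsf v}\,\mathsf e^{\sum_xt_x}\le C^gg^{2g}.$$

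4. We record the late traversals. They form at most $2\mathsf e+2$ possibly empty runs, separated by the other traversals and by the change of walk. Each run is a walk in the part of the multigraph already revealed, starting from the current vertex.

These data determine the pattern step by step. A first traversal uses the next unused half-edge at each of its ends, and a second traversal uses the next entry of the list at its starting vertex.

It remains to bound the total weight of the possible runs at a given stage. Let $\mathcal A$ be the adjacency matrix of the revealed multigraph, with weight $\alpha^{-1}$ on short chains and $\alpha^{-2}$ on long chains, and with loops counted in both directions.

The short chains form a simple graph, so their part of $\mathcal A$ has Frobenius norm at most $\sqrt{2\mathsf e}/\alpha$. The rest has row sums at most $2\mathsf e/\alpha^2$. Since $32\mathsf e\le\alpha^2$,
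$$\|\mathcal A\|\le2\sqrt{2\mathsf e}/\alpha\le1/2 .$$
As $\mathsf v\le2\mathsf e$, the runs from any vertex $x$ have total weight at most
$$\sum_{k\ge0}e_x^T\mathcal A^k\mathbf 1\le1+2\|\mathcal A\|\sqrt{\mathsf v}\le1+8N/\alpha .$$
There are at most $2\mathsf e+2\le10g$ runs, which proves (C.5).

By (C.4) and (C.5), the patterns with $g\ge1$ contribute at most
$$nN^{1-\omega}\nu^\omega\sum_{g\ge1}\big\{C(1+N/\alpha)^{10}N^3/n\big\}^g .$$
For $c_*$ small, the series is at most one. Together with Step 2, this proves (C.1) and the lemma. ∎
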